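# The cost of the Bayesian selection of Legendre terms on a fine uniform grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The terms of a polynomial regression can be chosen by comparing the Bayesian evidence of their subsets. The bivariate Legendre products of total degree at most $q$ have $2^{\Theta(q^2)}$ subsets. This paper determines how far their enumeration can be shortened when the data lie on a uniform square grid having $q^c$ intervals per side, for a fixed integer $c\ge5$. The largest evidence and the model probabilities can be computed, to any inverse-polynomial relative accuracy, in time $q^{O(q)}$ times a polynomial in the input length. Conversely, finding a subset whose evidence is within a factor $\exp(q^{0.9})$ of the largest is NP-hard. Under the exponential time hypothesis, it takes time $q^{\Omega(q)}$ in the worst case. This holds although the design is fixed and its normalised Gram matrix tends to the identity. In one variable, the same computations take polynomial time.

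## 1. Introduction

Fitting a polynomial to measured data requires a decision about which terms to keep. Building on Gull [1], Mana, Giuliano Albo and Lago [2] calculated the evidence of a linear model and used it to smooth measurements of the speed of sound in acetone. They scored all 190893 subsets of 14, 15 and 16 of the Legendre products of total degree at most five. At degree $q$ there are $2^{\Theta(q^2)}$ subsets, and it is natural to ask how much of such an enumeration is necessary.

Subset selection is NP-hard, hard to approximate, and subject to conditional lower bounds on its running time [3–5]. These proofs write the hard instance into the design matrix. The general hardness is quoted in work on sparse Legendre expansions [6], but it does not cover a prescribed Legendre design. Hardness with a fixed matrix is known for codes built for the purpose [7]. On the other side, orthogonal, block-diagonal and certain low-rank problems are tractable [8, 9], and greedy search nearly maximises the explained variance of an almost orthogonal design [10]. Since the Legendre polynomials become orthogonal as a uniform grid is refined, their selection might be expected to be easy.

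We show that this is true in one variable and false in two. On a square grid having $q^c$ intervals per side, with $c\ge5$, the enumeration can be replaced by $q^{O(q)}$ steps (Theorem 1). Under the exponential time hypothesis, only the constant in this exponent can be improved (Theorem 2). The hard instance is written entirely in the measured values. They have $O(\log q)$ digits when the number of terms is prescribed, and polynomially many digits when the evidence also chooses that number. To our knowledge, no hardness result was available for this design.

## 2. Problem statement

The data $\mathbf y$ are rational numbers, given at the $N=(n+1)^d$ points whose coordinates belong to $\{-1+2i/n:0\le i\le n\}$. Here $d$ is 1 or 2, and $n=q^c$ for a fixed integer $c\ge3$. We use the norm $\|\mathbf y\|^2=n^{-d}\sum_i y_i^2$.

Let $P_r$ be the Legendre polynomials and put
$$p_r=v_rP_r,\qquad v_r=\sqrt{2r+1}.$$
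The $p_r$ are orthonormal for $dx/2$ on $[-1,1]$. The $M$ candidate terms are $p_0,\dots,p_q$ if $d=1$, and the products $p_r(x_1)p_s(x_2)$ with $r+s\le q$ if $d=2$.

A *model* is a non-empty set $A$ of terms. Its size is $l$, the set of omitted terms is $B$, and $\chi^2(A)$ is the squared norm of its least-squares residuals. We assume that the value $\chi_0^2$ for the full model is positive.

The competing models are either all the models or those of a prescribed size. They have equal prior probabilities, so their posterior probabilities are $Z(A)/\sum_{A'}Z(A')$, where $Z$ is the evidence. The tasks are to find a model of nearly maximal evidence and to calculate the normalising sum.

Time is counted in deterministic bit operations. Implied constants may depend on $c$ and on other fixed exponents. We take $q$ large, since bounded instances can be solved by enumeration.

The *exponential time hypothesis* (ETH) is used in the following form, equivalent to the usual one by [11]: for some $\delta_0>0$, no algorithm decides the satisfiability of 3-CNF formulae having $\nu$ clauses in time $O(2^{\delta_0\nu})$.

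## 3. Model evidence

In [2], the fitted component of the data has variance $\beta^2$, the residual component has variance $\sigma^2$, and the prior is $d\sigma\,d\beta/(\sigma\beta)$ on $\beta>\sigma$. Put $\tau=\sigma^2/\beta^2$ and integrate over $\sigma$. Apart from a factor common to all models, the evidence is
$$Z(A)=\int_0^1\tau^{l/2-1}\,[\varrho+(1-\varrho)\tau]^{-N/2}\,d\tau,\qquad \varrho=\frac{\chi^2(A)}{\|\mathbf y\|^2}.\tag{1}$$
Bounding and differentiating the integrand gives
$$Z\le2\varrho^{-N/2},\qquad -\frac N2\le\frac{\partial\ln Z}{\partial\ln\varrho}\le0.\tag{2}$$

Let $\psi_l=\ln[\Gamma(l/2)\Gamma((N-l)/2)/\Gamma(N/2)]$. Taking $(1-\varrho)\tau/[\varrho+(1-\varrho)\tau]$ as the integration variable gives
$$Z=e^{\psi_l}\varrho^{-(N-l)/2}(1-\varrho)^{-l/2}\,\mathrm{Prob}(X\le1-\varrho),$$
where $X$ is a beta variable of mean $l/N$. If $\varrho\le1/M$, the last two factors lie in $[1/2,2]$, the probability by Markov's inequality. Hence Gull's approximation holds with a bounded error:
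$$\ln Z=\psi_l-\frac{N-l}{2}\ln\varrho+O(1)\qquad(\varrho\le1/M).\tag{3}$$
Both $\psi_1$ and the differences $\psi_{l+1}-\psi_l$ are $O(\ln N)$.

Let $\mathbf a$ be the least-squares coefficients of the full model, $G$ its Gram matrix, and $H=G^{-1}$. Then
$$\chi^2(A)=\chi_0^2+Q(B),\qquad Q(B)=\min_{\mathbf f_B=\mathbf a_B}\mathbf f^{\rm T}G\mathbf f=\mathbf a_B^{\rm T}(H_{BB})^{-1}\mathbf a_B.\tag{4}$$

## 4. Gram matrix

Put $\eta=q^2/n$. Matrix errors are measured in the operator norm.

In one variable, let $f=\sum_{r\le q}f_rp_r$ and $g=f^2$. For fixed $k$, the Euler–Maclaurin formula is
$$\frac1n\sum_{i=0}^n g(x_i)=|\mathbf f|^2+\frac{g(1)+g(-1)}{2n}+\sum_{j=1}^k\frac{b_j}{n^{2j}}\big[g^{(2j-1)}\big]_{-1}^{1}+O\Big(n^{-2k}\!\int_{-1}^1|g^{(2k)}|\Big),\tag{5}$$
where the $b_j$ are absolute constants.

Polynomials of degree at most $q$ satisfy $\|f'\|_{L^2}=O(q^2)\|f\|_{L^2}$ [12]. The Leibniz rule and the Cauchy–Schwarz inequality then give $\int|g^{(j)}|=O(q^{2j})|\mathbf f|^2$. Therefore, the $j$-th term of the sum in (5) is $O(\eta^{2j})|\mathbf f|^2$ and the remainder is $O(\eta^{2k})|\mathbf f|^2$.

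The second term on the right of (5) is a quadratic form $E_1$ of norm at most $(q+1)^2/n$, because $p_r(\pm1)=(\pm1)^rv_r$. All the boundary terms depend only on the $4k$ numbers $f^{(j)}(\pm1)$, $j<2k$. Thus the univariate Gram matrix satisfies
$$G_1=I+E_1+O(\eta^2),$$
and $G_1-I$ is within $O(\eta^{2k})$ of a matrix of rank at most $4k$.

In two variables, $G$ is a principal submatrix of $G_1\otimes G_1$. Hence $G-I$ is within $O(\eta^{2k})$ of a matrix of rank at most $8k(q+1)$. Since $I-H=(G-I)H$, in both dimensions
$$F=I-H\ \text{ has norm }O(\eta)\text{ and is within }O(\eta^{2k})\text{ of a matrix of rank }O(q^{d-1}).\tag{6}$$
In particular, $\tfrac12|\mathbf a_B|^2\le Q(B)\le2|\mathbf a_B|^2$.

For $d=2$ we also have $G=I+E+O(\eta^2)$, where $E$ is the corresponding submatrix of $E_1\otimes I+I\otimes E_1$. Inverting twice in (4) gives
$$Q(B)=|\mathbf a_B|^2+\mathbf a_B^{\rm T}E_{BB}\,\mathbf a_B+O(\eta^2|\mathbf a_B|^2).\tag{7}$$
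If $\mathbf f$ is supported on pairs of even degrees, then
$$\mathbf f^{\rm T}E\mathbf f=\frac1n\sum_r\Big(\sum_s v_sf_{rs}\Big)^2+\frac1n\sum_s\Big(\sum_r v_rf_{rs}\Big)^2.\tag{8}$$
To first order, the omitted terms therefore interact through one weighted sum for each row and each column of the coefficient table.

## 5. Selection without enumeration

We combine (6) with the usual dynamic programme for the knapsack problem.

Order the terms by decreasing $|a_e|$ and group the non-empty sets $B$ by their first element. There are $M$ groups, which we treat separately. If the first coefficient of a group vanishes, then $Q=0$ throughout it. Otherwise, rescale that coefficient to modulus one and discard the earlier ones, which never occur in $B$. Then $|a_e|\le1$ and $Q(B)\ge1/2$, so an additive approximation of $Q$ is also a relative one.

Let $\Pi$ be the coordinate projection onto $B$. By (4),
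$$Q(B)=\sum_{j\ge0}\mathbf a^{\rm T}\Pi(F\Pi)^j\mathbf a.$$
Fix an integer $J$ and recall that $\eta\le1/q$. By (6), a rounded singular value decomposition gives, in polynomial time, matrices $U,V$ with $O(q^{d-1})$ columns and $\|F-UV^{\rm T}\|\le q^{-J}$. Their entries lie in $[-1,1]$ and are multiples of a fixed negative power of $q$.

Round $\mathbf a$ to a vector $\mathbf a_0$ of multiples of $q^{-J}$, and define
$$\mathbf m_j=V^{\rm T}\Pi\mathbf a_{j-1},\qquad \mathbf a_j=U\mathbf m_j\quad(1\le j<J),\qquad \widetilde Q(B)=\sum_{j=0}^{J-1}\mathbf a_0^{\rm T}\Pi\mathbf a_j.\tag{9}$$
Then $|\widetilde Q-Q|=O(Mq^{-J})$.

The entries of the $\mathbf m_j$ are polynomially bounded multiples of a fixed negative power of $q$. Hence there are $q^{O(q^{d-1})}$ candidates for $(\mathbf m_1,\dots,\mathbf m_{J-1})$, and we try them all. A candidate fixes the $\mathbf a_j$, after which
$$\Big(|B|,\ V^{\rm T}\Pi\mathbf a_0,\dots,V^{\rm T}\Pi\mathbf a_{J-2},\ \sum_{j<J}\mathbf a_0^{\rm T}\Pi\mathbf a_j\Big)$$
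is a sum of known vectors, one for each $e\in B$. Its partial sums take $q^{O(q^{d-1})}$ values.

Process the terms one at a time. For each partial sum, store the number of subsets that reach it and one such subset. At the end, keep only the sums that reproduce the candidate $\mathbf m_j$. By induction on $j$ in (9), each $B$ is kept for exactly one candidate. We thus obtain the exact number of sets, and a representative, for every value of $(|B|,\widetilde Q)$. Terms can be forced in or out by forbidding the other choice when they are processed.

By (2), replacing $Q$ with $\widetilde Q$, and capping $\varrho$ at one, changes $\ln Z$ by $O(NMq^{-J})$. For a suitable $J$, this is smaller than any prescribed inverse power of $q$. Finally, (1) can be evaluated to that accuracy in polynomial time by a Riemann sum in $\ln\tau$. Indeed, the logarithm of the integrand has slope $O(N)$, and $\ln(1/\varrho)$ is polynomial in the input length. This proves the upper bound.

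**Theorem 1.** *Fix $d\in\{1,2\}$, an integer $c\ge3$ and $\alpha>0$. In time $q^{O(q^{d-1})}$ times a polynomial in the input length, one can compute, for every size $l$,*

- *a model whose evidence is at least $1-q^{-\alpha}$ times the largest of that size;*
- *the sum of the evidences of that size, with relative error at most $q^{-\alpha}$.*

*The same holds when prescribed terms are forced in or out.*

The posterior probability of any model, and that of the presence of any term, follow by division. For $d=1$, the time is polynomial.

## 6. Lower bound

Now let $d=2$ and $c\ge5$. Given a 3-CNF formula having $\nu$ clauses, we write it into the row and column sums (8). To keep $q=O(\nu/\log\nu)$, each sum must carry of the order of $\log\nu$ Boolean constraints. Compressions of this kind are used in [13, 14]. The difficulty here is that each unknown occurs in only two sums, with coefficients dictated by the Legendre polynomials.

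We take $\nu$ large and put
$$K=\lceil\nu^{0.6}\rceil,\qquad\Delta=\lceil\nu^{0.58}\rceil,\qquad t=\lfloor(\log_2\nu)/400\rfloor,$$
so that $16^t\le\nu^{0.01}$.

### 6.1. Boolean equations

We start with a standard reduction to one-in-three satisfiability, a problem introduced in [15]. A clause $\ell_1\vee\ell_2\vee\ell_3$ is true exactly when
$$\bar\ell_1+s_1+s_2=1,\qquad\ell_2+s_2+s_3=1,\qquad\bar\ell_3+s_3+s_4=1$$
has a solution in four new binary variables.

Next, replace each variable having $j$ occurrences by a chain $z_1,\dots,z_{2j}$ with $z_i+z_{i+1}=1$. Its $i$-th occurrence becomes $z_{2i-1}$ if positive and $z_{2i}$ if negated.

The result is a system of $O(\nu)$ equations
$$\sum_{z\in C}z=1,\qquad|C|\le3,\tag{10}$$
which is solvable exactly when the formula is satisfiable. Each variable $z$ occurs in $d_z\in\{1,2,3\}$ equations. The equations $z_{2i-1}+z_{2i}=1$ partition the variables into pairs.

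### 6.2. Row and column equations

Consider a bipartite graph whose nodes are called rows and columns. Each node $g$ has a weight $W_g$ and a target $T_g$. Each edge $e$ has a sign $\epsilon_e$ and a binary unknown $\xi_e$. The *defect* of a node is
$$D_g(\xi)=\sum_{e=gg'}\epsilon_eW_{g'}\xi_e-T_g.\tag{11}$$
We call $\xi$ a *solution* if all the defects vanish.

Take integer parameters $u_z,u_C,w_C\in[K,2K)$, to be chosen in Section 6.3. For each variable $z$, equation $C$ and occurrence $z\in C$, create the following nodes. The superscript $\pm$ denotes two copies.

| Node | Side | Weight | Defect, up to sign |
|---|---|---|---|
| $C^\pm$ | row | $u_C$ | $w_C\big(\sum_{z\in C}\xi_z-1\big)$ |
| $z^\pm$ | row | $u_z$ | $\sum_{C\ni z}w_C(\xi_C-\xi_0)$ |
| $(z,C)^0$ | row | $u_z+u_C$ | $w_C(\xi-\xi')$ |
| $(z,C)^\pm$ | column | $w_C$ | $u_C(\xi-\xi_0)+u_z(\xi'-\xi_0)$ |
| $z^0$ | column | $\sum_{C\ni z}w_C$ | $u_z(\xi-\xi')$ |

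Join $(z,C)^\pm$ to $C^\pm$ and $z^\pm$ with sign $\pm$, and to $(z,C)^0$ with sign $\mp$. Join $z^0$ to $z^\pm$ with sign $\mp$. The target of $C^\pm$ is $\pm w_C$, and all other targets are zero. The last column of the table is then (11), written in the unknowns incident to the node, with $\xi_0$ on the edge to the node marked $0$.

The graph is simple and has $O(\nu)$ nodes, each of degree at most four. Weights and moduli of non-zero defects lie in $[K,6K)$.

Each edge belongs to the variable named in its column, so $z$ owns $6d_z+2$ edges. The last four kinds of defect vanish exactly when, for each variable, all its edges have the same value. The first kind then expresses (10). Thus a solution exists exactly when the formula is satisfiable.

Let $k_0$ be six times the number of equations (10), plus the number of variables, and write $|\xi|=\sum_e\xi_e$. Then
$$|\xi|=k_0+O(j)\quad\text{if }j\text{ defects are non-zero.}\tag{12}$$
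To see this, give $z$ the value of the edge $z^0z^+$. At most $j$ variables have edges that disagree, and $O(j)$ equations (10) fail. Summing all the equations shows that $\sum_zd_zz$ is their number, up to $O(j)$. Summing the pairing equations shows that $2\sum_zz$ is the number of variables, up to $O(j)$. This gives (12).

### 6.3. Choice of the weights

Let $L_i$ be the number of nodes of weight $i$. Let $L_{ij}$ count those among them having a possible non-zero defect in the window $[j\Delta,(j+1)\Delta)$. Put
$$\mu_1=\nu/K\asymp\nu^{0.4},\qquad\mu_2=\nu\Delta/K^2\asymp\nu^{0.38}.$$
We choose the parameters so that
$$L_i=O(\mu_1),\qquad L_{ij}=O(\mu_2)\qquad\text{for all }i,j.\tag{13}$$

First take them independent and uniform. The weight of a row depends only on the $u$'s and its defects only on the $w$'s. For a column, the roles are reversed. Hence the weight of a node is independent of its defects.

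A weight takes a given value with probability at most $1/K$. Each of the at most 16 non-zero defects is a non-zero integer linear form in the parameters, so it falls in a given window with probability at most $\Delta/K$. Therefore $\mathbb EL_i=O(\mu_1)$ and $\mathbb EL_{ij}=O(\mu_2)$.

Each node involves $O(1)$ parameters and each parameter affects $O(1)$ nodes. So the nodes split into $O(1)$ classes within which no parameter is shared. A sum of independent indicators of mean $O(\mu)$, with $\mu\ge1$, has fourth central moment $O(\mu^2)$. By Minkowski's inequality, the same holds for our counts.

There are $O(K)$ relevant weights and $O(K^2/\Delta)$ relevant pairs $(i,j)$. Hence
$$\Psi=\sum_i\frac{(L_i-\mathbb EL_i)^4}{\mu_1^4}+\sum_{i,j}\frac{(L_{ij}-\mathbb EL_{ij})^4}{\mu_2^4}$$
has mean $O(\nu^{0.6-0.8}+\nu^{0.62-0.76})<1$.

When expanded, $\Psi$ has polynomially many terms, each depending on $O(1)$ parameters. Its conditional means can therefore be computed in polynomial time. Fix the parameters one at a time without increasing the conditional mean. The final choice has $\Psi<1$, which implies (13).

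### 6.4. Merging of the equations

Nodes of the same side and weight can be merged into one node of that weight, by adding their targets. The new defect is the sum of the old ones, and the defects of the neighbours are unchanged.

Call a group of nodes *separated* if every sum of possible defects, one from each node and not all zero, has modulus at least $\Delta$. A single node is separated, because $K\ge\Delta$. We form separated groups of $t$ nodes greedily, keeping the graph simple.

A partial group has at most $16^t$ possible sums. A new node can spoil separation only if one of its non-zero defects is within $\Delta$ of the negative of such a sum. This involves at most $3\cdot16^t$ windows, so by (13) it excludes $O(\nu^{0.39})$ nodes of the given weight.

A new node creates a double edge only if it shares a neighbour with the group. All current degrees are at most $4t$, so this excludes at most $16t^2$ further nodes.

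We can therefore continue until $O(\nu^{0.39})$ unmerged nodes of each side and weight remain. By (13), the number of nodes of each weight is then
$$O(\nu^{0.4}/t+\nu^{0.39})\le c_0\,\frac{\nu}{Kt},\tag{14}$$
for a constant $c_0$. The merged graph is simple, has $O(\nu)$ edges and degrees at most $4t$, and satisfies $|T_g|\le2Kt$.

Put $\Phi(\xi)=\sum_gD_g(\xi)^2$ in the merged graph. By separation, the solutions are the same as before, and every other $\xi$ has $\Phi\ge\Delta^2$. Moreover, at most $t\Phi/\Delta^2$ of the original defects are non-zero. Hence (12) gives
$$|\xi|-k_0=O(t\,\Phi/\Delta^2).\tag{15}$$

### 6.5. Legendre coefficients

Put
$$q=\lceil100c_0\nu/t\rceil,\qquad\kappa=\frac{\sqrt q}{6K},\qquad\theta=\frac{\kappa^2}{n}.\tag{16}$$
For $K\le i<6K$, the interval $[\kappa^2i^2,\kappa^2(i+1)^2)$ has length at least $q/(18K)$. Hence at least $q/(72K)-1$ even degrees $r$ satisfy $i\le v_r/\kappa<i+1$, and all of them are less than $q/2$.

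By (14), we can give each node of weight $i$ such a Legendre degree, with distinct values for distinct nodes of the same side. Write $v_g$ for the resulting $v_r$. The edges now form a set $S$ of distinct terms $p_rp_s$, with $r,s$ even and $r+s<q$.

Let $\widetilde D_g$ be (11) with $W_{g'}$ replaced by $v_{g'}/\kappa$, and let $\widetilde\Phi=\sum_g\widetilde D_g^2$. Each defect changes by at most the number of incident edges. Therefore
$$\big(\sqrt{\widetilde\Phi}-\sqrt\Phi\big)^2\le8t|S|=O(t\nu)=o(\Delta^2).\tag{17}$$

For the vector with entries $f_e=\epsilon_e\xi_e$ on $S$ and zero elsewhere, (8) becomes
$$\mathbf f^{\rm T}E\mathbf f=\theta\sum_g(\widetilde D_g+T_g)^2=\theta\widetilde\Phi(\xi)+\sum_eh_e\xi_e-\omega.\tag{18}$$
Here, for $e=gg'$,
$$h_e=\frac{2\theta\epsilon_e}{\kappa}(T_gv_{g'}+T_{g'}v_g)=O(qt/n)=O(\eta),\qquad\omega=\theta\sum_gT_g^2=o(1).$$
To cancel the linear term, we choose
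$$a_e=\epsilon_e\sqrt{1-h_e}\qquad(e\in S).$$

Let $B\subseteq S$ have indicator $\xi$. Replacing $a_e$ by $\epsilon_e$ in the second term of (7) costs $O(\eta^2\nu)$. Hence (7) and (18) give
$$Q(B)=|\xi|-\omega+\theta\widetilde\Phi(\xi)+O(\eta^2\nu).$$
Put $\gamma=\theta\Delta^2\asymp q\nu^{-0.04}/n$. Since $n\ge q^5$, we have $\eta^2\nu/\gamma=O(q^3\nu^{1.04}/n)=o(1)$. Together with (17), this yields
$$Q(B)=|\xi|-\omega+\gamma\varphi(\xi),\qquad
\begin{cases}|\varphi|\le0.1&\text{for a solution},\\[2pt] \varphi\ge0.9\,\Phi/\Delta^2\ge0.9&\text{otherwise}.\end{cases}\tag{19}$$
Comparing (19) with (7) also shows that $\gamma\varphi=\omega+O(\eta\nu)=o(1)$, uniformly in $\xi$.

Give all the terms outside $S$ a common coefficient $L$. The data are the values of the resulting polynomial, plus a vector of squared norm $\chi_0^2\ge1$ orthogonal to all the terms. For this vector, take a multiple of $(-1)^i\binom{q+1}{i}$, $0\le i\le q+1$, along one grid line, and zero elsewhere. The values of $L$ and $\chi_0^2$ are chosen below.

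Finally, round the data to rationals with error at most $N^{-2}$. Residual norms are 1-Lipschitz in $\mathbf y$ and at least one. By (2), rounding changes every $\ln Z$ by $O(1/N)$, which is negligible in what follows.

We write $l_0=M-k_0$, $N_0=N-l_0$ and $R=\chi_0^2+k_0-\omega$. A *solution model* is one whose omitted set lies in $S$ and has a solution as its indicator. It has size $l_0$, and it can be recognised in polynomial time.

### 6.6. Models of a prescribed size

Prescribe the size $l_0$, and take $\chi_0^2=1$ and $L=q^3$. The data have $O(\log q)$ digits, and $R=O(\nu)$.

By (19), solution models have $\chi^2\le R+0.1\gamma$. All other models have $\chi^2\ge R+0.9\gamma$. For those omitting a term outside $S$, this follows from $Q\ge L^2/2$.

Let $Z_1$ and $Z_2$ be the evidences at these two values of $\chi^2$. Since $\|\mathbf y\|^2\ge q^6/2$, formula (3) applies and gives
$$\ln(Z_1/Z_2)=\Omega(N\gamma/\nu)=\Omega(nq\nu^{-1.04})\gg q^4.\tag{20}$$

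If the formula is satisfiable, every model within a factor $\exp(q^3)$ of the best is therefore a solution model, and the normalising sum is at least $Z_1$. If it is not, the sum is at most $2^MZ_2$. Since $Z_1$ can be evaluated in polynomial time, an estimate of the sum within a factor $\exp(q^3)$ distinguishes the two cases.

### 6.7. Models of all sizes

When the size is free, the reward for omitting a term must balance the increase of the residuals. Choose $\chi_0^2$ so that $R=n\nu^{0.05}$, and put $\lambda=N_0/R\asymp n\nu^{-0.05}$. Then choose $L>0$, by solving a quadratic equation, so that
$$\|\mathbf y\|^2=Re^{\lambda}.$$
The data have $O(n)$ digits and can be computed in polynomial time.

Let $B\subseteq S$ have $k_0+j$ elements. By (19), $\varrho=e^{-\lambda}(1+\zeta)$, where $\zeta=(j+\gamma\varphi)/R=o(1)$. Formula (3) gives
$$2\ln Z=2\psi_{l_0-j}+(N_0+j)\,[\lambda-\ln(1+\zeta)]+O(1).$$
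Since $N_0\zeta=\lambda j+\lambda\gamma\varphi$, the terms $\lambda j$ cancel. Using $|\zeta|\le(|j|+1)/R$, $R\le N$ and $N/R^2\asymp\nu^{-0.1}$, we obtain
$$2\ln Z=\Lambda-\lambda\gamma\varphi+O\big(1+|j|\ln N+j^2\nu^{-0.1}\big),\qquad\Lambda=2\psi_{l_0}+N_0\lambda.\tag{21}$$
Here $\lambda\gamma\asymp\nu^{0.91}/t$. There are three cases.

- For a solution, $j=0$, so $2\ln Z\ge\Lambda-0.2\lambda\gamma$.
- For any other $B\subseteq S$, (15) and (19) give $|j|=O(t\varphi)$, while $|j|=O(\nu)$ always. The error in (21) is thus $O(t\nu^{0.9}\varphi)=o(\lambda\gamma\varphi)$. Hence $2\ln Z\le\Lambda-0.8\lambda\gamma$.
- If $B\not\subseteq S$, then $Q\ge L^2/2$. The bound $\|\mathbf y\|^2\le\chi_0^2+2|\mathbf a|^2$ implies $L^2\ge\|\mathbf y\|^2/(4M)$, so $\varrho\ge1/(8M)$. By (2), $\ln Z\le O(N\ln q)$. This is far below $\Lambda-\lambda\gamma\asymp N\lambda$.

A solution model therefore exceeds every other kind of model in log-evidence by at least $0.3\lambda\gamma\gg q^{0.9}$.

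Both reductions take polynomial time, and $q\ln q=O(\nu)$ by (16). An algorithm running in time $q^{\delta q}$, times a polynomial in the input length, would thus decide satisfiability in time $2^{O(\delta\nu)}\nu^{O(1)}$. For small $\delta$ this contradicts ETH, which proves the lower bound.

**Theorem 2.** *Let $d=2$ and fix an integer $c\ge5$. Each of the following tasks is NP-hard.*

1. *Among the models of a prescribed size, find one whose evidence is within a factor $\exp(q^3)$ of the largest.*
2. *For the models of a prescribed size, estimate the normalising sum within a factor $\exp(q^3)$.*
3. *Among all the models, find one whose evidence is within a factor $\exp(q^{0.9})$ of the largest.*

*Under ETH, there is $\delta>0$ such that none of them can be carried out in time $q^{\delta q}$ times a polynomial in the input length. For tasks 1 and 2, these statements hold even when each datum has $O(\log q)$ digits.*

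## 7. Numerical example

The mechanism can be seen in four terms. The estimates (3), (7) and (8) also hold for fixed $q$ and $n\to\infty$. Take $q=40$, $\chi_0^2=1$,
$$a_{0,0}=a_{4,0}=a_{12,0}=1,\qquad a_{40,0}=-1,$$
and all the other coefficients equal to 10. Compare the models that omit exactly two terms.

The best of them omit two of the four small terms. Since $(v_0,v_4,v_{12},v_{40})=(1,3,5,9)$, equations (7) and (8) give
$$\chi^2=3+\frac{2+(\xi_0+3\xi_4+5\xi_{12}-9\xi_{40})^2}{n}+O(n^{-2}).$$

| Omitted degrees $r$ | Value of the square | $\ln(Z/Z_{\max})$ |
|---|---|---|
| $\{0,4\}$ or $\{12,40\}$ | 16 | $O(1)$ |
| $\{0,12\}$ or $\{4,40\}$ | 36 | $-10n/3+O(1)$ |
| $\{4,12\}$ or $\{0,40\}$ | 64 | $-8n+O(1)$ |

The two leading models have comparable probabilities and omit disjoint pairs. Any passage between them by single exchanges goes through a model of exponentially small probability. Refining the grid deepens this barrier: the interactions decrease as $1/n$, but the evidence multiplies them by $N\asymp n^2$.

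## 8. Conclusions

On uniform square grids having $q^c$ intervals per side, with $c\ge5$, the approximate Bayesian selection of bivariate Legendre terms has worst-case cost $q^{\Theta(q)}$ under ETH, apart from a polynomial in the input length. The enumeration used in [2] can thus be reduced from $2^{\Theta(M)}$ to $2^{\Theta(\sqrt M\log M)}$ steps, and no further. Both bounds come from the boundary terms of the Euler–Maclaurin formula. There are $O(1)$ relevant boundary quantities in one variable and $\Theta(q)$ in two.

The results are asymptotic and do not affect the computation at degree five in [2]. They do not cover coarse grids, and the hard data for task 3 have an exponentially large signal-to-noise ratio. If one is free to change the candidate terms, polynomials exactly orthogonal on the grid give $G=I$, and the best model of each size is then found by sorting the coefficients. Theorem 2 shows that orthogonality to any fixed inverse power of $q$ does not guarantee the same benefit.
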